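# Finite termination of inertial algorithms for linearly regular split common fixed point problems with a Slater point

Claude

*Autonomous unpublished manuscript*

## Abstract

We show that inertia can replace asymptotic convergence by exact solution. Consider a split common fixed point problem in Hilbert spaces that has a Slater point and boundedly linearly regular operators, such as metric projections. The inertial Krasnosel'skiĭ–Mann algorithm, with a safeguarded parameter and occasional restarts, reaches a solution in finitely many steps from every starting pair. A parameter sequence in $[0,1]$ forces all convergent orbits of all such problems to terminate if and only if it vanishes infinitely often and stays arbitrarily close to $1$ on arbitrarily long intervals.

Periodic parameters tuned to the problem give polynomial iteration bounds that do not depend on the dimension. For split feasibility with a linear operator of fixed rank, the bound is nearly linear in the ratio of the initial distance to the Slater radius. Without restarts, and in explicit parameter ranges, termination holds for almost every starting pair in finite dimension, and for every starting pair for the polyhedral Landweber iteration.

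**MSC:** 47H09; 47H10; 47J25; 90C25

**Keywords:** Demicontractive mappings; Finite termination; Inertial methods; Restart; Slater's condition; Split common fixed point problems

## 1 Introduction

Let $\mathcal H,\mathcal K_1,\dots,\mathcal K_p$ be real Hilbert spaces. Consider operators $U_i:\mathcal H\to\mathcal H$ and $T_i:\mathcal K_i\to\mathcal K_i$, and bounded linear operators $A_i:\mathcal H\to\mathcal K_i$. Our subject is the following problem.

*General Split Common Fixed Point Problem* (GSCFPP)

$$\text{Find } x\in\bigcap_{i=1}^p\operatorname{Fix}(U_i)\ \text{ with }\ A_ix\in\operatorname{Fix}(T_i),\quad i=1,\dots,p.$$

The problem goes back to Censor and Segal [8], and Moudafi [20] treated demicontractive mappings. Chen, Sahu and Wong [10] encoded it in a single operator $S_1$, recalled in (3.1). Following Polyak [23] and Álvarez and Attouch [2], Chen [9] studied the inertial iteration

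$$z_n=x_n+\vartheta_n(x_n-x_{n-1}),\qquad x_{n+1}=(1-s)z_n+sS_1z_n. \tag{1.1}$$

Under demiclosedness assumptions, [9] proves weak convergence when $\sup\vartheta_n<1$ and $\sum\vartheta_n\|x_n-x_{n-1}\|^2<\infty$. It also reports that inertia improves the method numerically. However, the convergence theorem reads the same for $\vartheta_n\equiv0$, so it does not say what inertia gains.

In the experiment of [9], the point $(2,2)$ satisfies every constraint strictly. We prove that in this situation inertia can make the iteration *terminate*. By contrast, if $\vartheta_n\equiv0$ and $s<1/2$, no orbit starting outside the solution set ever enters it.

Assume that there is a Slater point and that the operators are boundedly linearly regular. Our results are as follows.

1. With a safeguard and occasional restarts, (1.1) terminates from every starting pair. The inertial rule uses no constant of the problem. If the parameters are capped below $1$, we find the sharp threshold for the cap in terms of one local constant (Theorem 3.7).
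2. We characterize the parameter sequences for which every convergent orbit terminates (Theorem 3.8).
3. In finite dimension, the rule of [9] needs no restart for almost every starting pair, if the operator is Lipschitz and the parameters lie in an explicit range (Theorem 3.9). For the polyhedral Landweber iteration, suitable constant parameters work for every starting pair (Theorem 4.2).
4. Periodic parameters that depend on the constants of the problem give polynomial iteration bounds (Theorems 3.12 and 4.1).

Finite termination under Slater's condition is known for other methods. Motzkin and Schoenberg [19] and Goffin [13] obtained it for linear inequalities by reflection and over-relaxation. For general convex sets one usually lengthens each step by a prescribed amount [5, 6, 16, 24], which requires no linear regularity. See also [3, 15] for reflection-based schemes. For inertial methods, the closest results known to us give linear convergence [18, 21], identification of active constraints [17], or a finite stop at an approximate solution caused by dry friction [1]. Restarts and the role of critical damping are discussed in [22].

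If the Slater ball has radius $r$ and its center is within distance $R$ of the starting point, the classical iteration count is $O(R^2/r^2)$ [24]. Our dimension-free bounds are larger than this. For split feasibility with a linear operator of fixed rank, however, we obtain $O((R/r)\log(2R/r))$ using only projections onto an arbitrary convex set. Linear dependence on $R/r$ is known for explicitly given linear inequalities [25]. Ellipsoid-type methods achieve logarithmic dependence but must store and update a matrix.

Section 2 collects tools. Section 3 contains the general termination theorems, and Sect. 4 applies them to split feasibility. Section 5 gives examples showing which hypotheses on the parameters are needed.

## 2 Preliminaries

We write $B(c,r)$ for a closed ball and $P_C$ for the metric projection onto a closed convex set $C$.

**Definition 2.1** Let $T:\mathcal H\to\mathcal H$ have a fixed point. For $\beta<1$, $T$ is *$\beta$-demicontractive* if

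$$\|Tx-y\|^2\le\|x-y\|^2+\beta\|Tx-x\|^2,\qquad x\in\mathcal H,\ y\in\operatorname{Fix}(T).$$

It is *quasi-nonexpansive* if this holds with $\beta=0$, and *$\alpha$-strongly quasi-nonexpansive* if it holds with $\beta=-\alpha<0$. It is *boundedly linearly regular* [4] if for each bounded set there is $\kappa>0$ such that, on that set,

$$\|Tx-x\|\ge\kappa\operatorname{dist}(x,\operatorname{Fix}(T)).$$

We call $T$ *admissible* if it is quasi-nonexpansive and boundedly linearly regular, and $\operatorname{Fix}(T)$ has nonempty interior.

Fixed point sets of demicontractive operators are closed and convex; see [9, Lemma 2.2].

**Lemma 2.2** *Let $S$ be quasi-nonexpansive, $B(c,r)\subset\operatorname{Fix}(S)$ and $d=Sx-x$. Then*

$$\langle d,y-x\rangle\ge0\quad(y\in\operatorname{Fix}(S)),\qquad \langle d,c-x\rangle\ge r\|d\|, \tag{2.1}$$

$$\|Sx-c\|^2\le\|x-c\|^2-2r\|d\|. \tag{2.2}$$

*Proof* Quasi-nonexpansiveness means that $\langle d,y-x\rangle\ge\frac12\|d\|^2$ for all fixed points $y$. If $d\ne0$, take $y=c-rd/\|d\|$ to get $\langle d,c-x\rangle\ge r\|d\|+\frac12\|d\|^2$. This is (2.2). ∎

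**Lemma 2.3** ([14]) *If $C$ is closed and convex, $B(c,r)\subset C$ and $\operatorname{dist}(x,C)\le\delta$, then $(rx+\delta c)/(r+\delta)\in C$.*

Indeed, for $\delta>0$ this point is a convex combination of $P_Cx$ and $c+\frac r\delta(x-P_Cx)$.

Let $t_1=1$ and $t_{k+1}=\frac12(1+\sqrt{1+4t_k^2})$. A *FISTA run* of $S$ from $X_0$ is given by

$$X_1=SX_0,\qquad X_{k+1}=S\Big(X_k+\frac{t_k-1}{t_{k+1}}(X_k-X_{k-1})\Big).$$

Its inertial parameters lie in $[0,1)$ and tend to $1$.

**Lemma 2.4** ([7, Lemma 4.1 and the proof of Theorem 4.4]) *Let $\phi\ge0$ be convex with $1$-Lipschitz gradient, let $S=P_C(I-\nabla\phi)$, and let $y\in C$ satisfy $\phi(y)=0$. Then a FISTA run satisfies*

$$2t_k^2\phi(X_k)+\|t_kX_k-(t_k-1)X_{k-1}-y\|^2\le\|X_0-y\|^2 .$$

We have $t_k\ge(k+1)/2$, and $X_k$ is a convex combination of $X_{k-1}$ and $t_kX_k-(t_k-1)X_{k-1}$. Hence

$$\sqrt{2\phi(X_k)}\le\frac{2\|X_0-y\|}{k+1},\qquad\|X_k-y\|\le\|X_0-y\|. \tag{2.3}$$

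The next lemma is used only for the iteration bounds. Its proof combines Gilbert's descent step [12] with the degree-two bound for spherical codes [11].

**Lemma 2.5** *Let $\rho>0$, and let $D_0\supset\dots\supset D_J$ be nonempty closed convex sets whose elements have norm in $[\rho,1]$. Assume one of the following:*

- (a) *$\epsilon=1/2$ and $J=\lceil4\rho^{-2}\rceil$;*
- (b) *$D_0$ lies in a subspace of dimension at most $N$, $\epsilon=1/(2N)$ and $J=4N$.*

*Then there are $j<J$ and $b\in D_{j+1}$ such that $\langle a,b\rangle\ge\epsilon\rho\|b\|$ for all $a\in D_j$.*

*Proof* Suppose the conclusion fails.

(a) Let $b_j$ be the element of least norm in $D_j$, and put $\beta=\|b_{j+1}\|^2$. Some $a\in D_j$ satisfies $\langle a,b_{j+1}\rangle<\beta/2$. The point $(b_{j+1}+\frac\beta2a)/(1+\frac\beta2)$ lies in $D_j$, so

$$\|b_j\|^2\le\frac{\beta(1+3\beta/4)}{(1+\beta/2)^2}\le\frac{\beta}{1+\beta/4}.$$

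Thus $\|b_j\|^{-2}\ge\|b_{j+1}\|^{-2}+\frac14$ for all $j<J$. Summing gives $\rho^{-2}\ge1+J/4$, a contradiction.

(b) The function $\langle a,b\rangle-\epsilon\rho\|b\|$ is linear in $a$ and concave in $b$, and the sets are compact. By the minimax theorem, for each $j<J$ there is $w_j\in D_j$ with

$$\langle w_j,b\rangle<\epsilon\rho\|b\|\le\epsilon\|w_j\|\|b\|,\qquad b\in D_{j+1}.$$

Let $(g_{ij})$ be the Gram matrix of the $J$ vectors $w_j/\|w_j\|$. Its off-diagonal entries lie in $[-1,\epsilon)$. It is positive semidefinite, with trace $J$ and rank at most $N$. Hence $\sum g_{ij}\ge0$ and $\sum g_{ij}^2\ge J^2/N$. Therefore

$$\frac{J^2}{2N}\le\sum_{i,j}(g_{ij}+1)(g_{ij}-\epsilon)\le2(1-\epsilon)J<2J,$$

which contradicts $J=4N$. ∎

## 3 Finitely terminating algorithms for GSCFPP

As in [9], let $U_i$ be $\alpha_i$-strongly quasi-nonexpansive and let $T_i$ be $\beta_i$-demicontractive. Choose $\gamma_i>0$ with $\gamma_i\|A_i\|^2<1-\beta_i$, and positive weights $\omega_i$ with sum $1$. For $s\in(0,1]$ put

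$$V_i=I-\gamma_iA_i^*(I-T_i)A_i,\qquad S_s=(1-s)I+s\sum_{i=1}^p\omega_iU_iV_i. \tag{3.1}$$

Let $\Gamma$ be the solution set. A *Slater point* is a point $c$ with $c\in\operatorname{int}\operatorname{Fix}(U_i)$ and $A_ic\in\operatorname{int}\operatorname{Fix}(T_i)$ for all $i$.

**Lemma 3.1** *Suppose there is a Slater point and all $U_i,T_i$ are boundedly linearly regular. Then $S_s$ is admissible and strongly quasi-nonexpansive, and $\operatorname{Fix}(S_s)=\Gamma$.*

*Proof* These properties pass from $S_1$ to $S_s$, so let $s=1$. Let $g(x)$ be the largest of the numbers $\|(I-T_i)A_ix\|$ and $\|(I-U_i)V_ix\|$. By [9, Lemma 3.3], which is taken from [10], there is $\sigma>0$ with

$$\|S_1x-y\|^2\le\|x-y\|^2-\sigma g(x)^2,\qquad y\in\Gamma. \tag{3.2}$$

Both $\|V_ix-x\|$ and $\|S_1x-x\|$ are at most a constant times $g(x)$.

Let $\delta(x)$ be the largest of the numbers $\operatorname{dist}(x,\operatorname{Fix}(U_i))$ and $\operatorname{dist}(A_ix,\operatorname{Fix}(T_i))$. On bounded sets, $g$ and $V_i$ are bounded by (3.2), so linear regularity gives $\delta=O(g)$. Choose $r>0$ such that the balls of radius $r$ about $c$ and $A_ic$ lie in the respective fixed point sets. Lemma 2.3 gives

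$$\operatorname{dist}(x,\Gamma)\le\delta(x)\|x-c\|/r. \tag{3.3}$$

Taking $y=P_\Gamma x$ in (3.2) yields $\sigma g(x)^2\le2\operatorname{dist}(x,\Gamma)\|S_1x-x\|$. Hence $\operatorname{dist}(x,\Gamma)=O(\|S_1x-x\|)$ on bounded sets, and $\operatorname{Fix}(S_1)=\Gamma$. Now (3.2) gives strong quasi-nonexpansiveness. Finally, $c\in\operatorname{int}\Gamma$. ∎

Metric projections are boundedly linearly regular with $\kappa=1$. For them, Slater's condition is the only assumption.

From now on, $S$ is any admissible operator and $\Gamma=\operatorname{Fix}(S)$. The choice $S=S_s$ gives (1.1).

**Definition 3.2** Let $\{\vartheta_n\}\subset[0,1]$. An *orbit* with starting index $n_0$ is a sequence $\{x_n\}_{n\ge n_0-1}$ satisfying

$$z_n=x_n+\vartheta_n(x_n-x_{n-1}),\qquad x_{n+1}=Sz_n,\qquad n\ge n_0.$$

Unless stated otherwise, $n_0=1$. The orbit *terminates* if $z_n\in\Gamma$, and hence $x_{n+1}\in\Gamma$, for all large $n$. An index with $\vartheta_n=0$ is a *restart*.

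We always write $v_n=x_n-x_{n-1}$ and $d_n=Sz_n-z_n$, so that

$$v_{n+1}=\vartheta_nv_n+d_n. \tag{3.4}$$

Define the *sustained inertia* $\vartheta^*$ and the function $\chi$ by

$$\vartheta^*=\sup\{\vartheta:\ \vartheta_n\ge\vartheta\text{ on arbitrarily long intervals of indices}\},\qquad\chi(\vartheta)=\Big(\frac{1-\vartheta}{1+\vartheta}\Big)^2.$$

For $\bar x\in\partial\Gamma$ put

$$\kappa(\bar x)=\liminf_{x\to\bar x,\ x\notin\Gamma}\frac{\|Sx-x\|}{\operatorname{dist}(x,\Gamma)},\qquad\rho(\bar x)=\sup_{B(c,r)\subset\Gamma}\frac r{\|c-\bar x\|},\qquad\mu(\bar x)=\kappa(\bar x)\rho(\bar x).$$

These numbers are positive. Let $\mu_S=\inf_{\partial\Gamma}\mu$, which is positive if $\Gamma$ is bounded. Replacing $S$ by $(1-s)I+sS$ multiplies $\mu$ by $s$.

**Lemma 3.3** *An orbit converges strongly to a point of $\Gamma$ in each of the following cases:*

- (a) *$\sum\vartheta_n\|v_n\|<\infty$;*
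- (b) *$\vartheta:=\sup\vartheta_n<1$ and $\sum\vartheta_n\|v_n\|^2<\infty$.*

*Proof* Let $B(c,r)\subset\Gamma$, $\varphi_n=\|x_n-c\|^2$ and $\Delta_n=[\|z_n-c\|^2-\varphi_n]_+$. By (2.2),

$$\varphi_{n+1}\le\varphi_n+\Delta_n-2r\|d_n\|.$$

In case (a), $\|x_{n+1}-c\|\le\|x_n-c\|+\vartheta_n\|v_n\|$. So the orbit is bounded and $\sum\Delta_n<\infty$.

In case (b), we follow [2]. The identity

$$\|z_n-c\|^2-\varphi_n=\vartheta_n(\varphi_n-\varphi_{n-1})+\vartheta_n(1+\vartheta_n)\|v_n\|^2$$

gives $\Delta_n\le\vartheta\Delta_{n-1}+2\vartheta_n\|v_n\|^2$, and again $\sum\Delta_n<\infty$.

In both cases $\sum\|d_n\|<\infty$, and (3.4) gives $\sum\|v_n\|<\infty$. The limit lies in $\Gamma$ by linear regularity. ∎

The key step is to find a single inner normal of $\Gamma$ with which all late corrections make a uniformly acute angle.

**Lemma 3.4** *Suppose an orbit converges strongly to $\bar x$ and does not terminate. Then $\bar x\in\partial\Gamma$, and there is a unit vector $e$ such that:*

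- (a) *$\operatorname{dist}(x,\Gamma)\ge\langle\bar x-x,e\rangle$ for all $x$;*
- (b) *for each $\rho<\rho(\bar x)$, we have $\langle d_n,e\rangle\ge\rho\|d_n\|$ for all large $n$.*

*Proof* Since $z_n\to\bar x$ and $d_n\to0$, we have $\bar x\in\Gamma$. Infinitely many $z_n$ lie outside $\Gamma$, so $\bar x\in\partial\Gamma$. For those $n$ let $a_n=d_n/\|d_n\|$.

Let $W$ be the closed convex hull of the weak cluster points of $\{a_n\}$. Passing to the limit in (2.1), every $a\in W$ satisfies

$$\langle a,y-\bar x\rangle\ge0\quad(y\in\Gamma),\qquad\langle a,c-\bar x\rangle\ge r\quad\text{whenever }B(c,r)\subset\Gamma.$$

Let $b$ be the element of least norm in $W$. The second inequality gives $\|b\|\ge\rho(\bar x)$. Put $e=b/\|b\|$. The first inequality gives (a).

By minimality, $\langle a,e\rangle\ge\|b\|$ on $W$. Every subsequence of $\{a_n\}$ has a weak cluster point in $W$, so $\liminf\langle a_n,e\rangle\ge\|b\|$. This proves (b). ∎

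**Lemma 3.5** *Suppose an orbit converges strongly to $\bar x$ and does not terminate. Then one of the following holds.*

- (I) *$\mu(\bar x)\le\chi(\vartheta^*)$. Moreover, $v_n\to0$ geometrically if there are infinitely many restarts or if $\sup\vartheta_n<1$.*
- (II) *There is $n_1$ with $\vartheta_n>0$ for all $n\ge n_1$. With $\pi_n=\vartheta_{n_1}\cdots\vartheta_{n-1}$, we have $\sum\|d_n\|/\pi_{n+1}<\infty$, and $v_n/\pi_n$ converges.*

*Proof* Take $e$ from Lemma 3.4 and put

$$u_n=\langle\bar x-x_n,e\rangle,\qquad q_n=\langle v_n,e\rangle=u_{n-1}-u_n,\qquad f_n=\langle d_n,e\rangle.$$

Then $u_n\to0$ and $q_{n+1}=\vartheta_nq_n+f_n$. Let $\rho_0=\rho(\bar x)/2$, and choose $n_1$ such that $f_n\ge\rho_0\|d_n\|$ for $n\ge n_1$.

Suppose first that $q_n<0$ for all $n\ge n_1$. Then $\vartheta_n>0$ for these $n$, and

$$\frac{q_{n+1}}{\pi_{n+1}}=\frac{q_n}{\pi_n}+\frac{f_n}{\pi_{n+1}}.$$

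Summation gives $\rho_0\sum\|d_n\|/\pi_{n+1}\le|q_{n_1}|$. Dividing (3.4) by $\pi_{n+1}$ now proves (II).

Otherwise $q_n\ge0$ from some index on. Since $f_n>0$ infinitely often, $u_n=\sum_{k>n}q_k>0$ for large $n$. Fix any $\mu\in(0,\mu(\bar x))$. For large $n$, Lemma 3.4 gives

$$f_n\ge\mu\operatorname{dist}(z_n,\Gamma)\ge\mu(u_n-\vartheta_nq_n).$$

Since $u_n-\vartheta_nq_n=u_{n+1}+f_n>0$, we obtain $\mu<1$ and

$$0<u_{n+1}\le(1-\mu)(u_n-\vartheta_nq_n)\le(1-\mu)u_n. \tag{3.5}$$

Thus $u_n$ decays geometrically, and so does $\|d_n\|\le u_n/\rho_0$. If $\sup\vartheta_n<1$, then (3.4) gives geometric decay of $v_n$. After a restart beyond $n_1$, each $v_n$ is a nonnegative combination of the $d_k$ with $k\ge n_1$. In that case $\rho_0\|v_n\|\le q_n\le u_{n-1}$, with the same conclusion.

It remains to show that $\mu(\bar x)\le\chi(\vartheta^*)$. Suppose not. We have seen that $\mu(\bar x)\le1$, so $\vartheta^*>0$. Choose $\mu<\mu(\bar x)$ and $\vartheta\in(0,\vartheta^*)$ with $\mu>\chi(\vartheta)$. The last inequality is equivalent to

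$$\delta:=2\sqrt{(1-\mu)\vartheta}-(1-\mu)(1+\vartheta)>0.$$

Let $\lambda_n=u_n/u_{n-1}\in(0,1]$. For large $n$ with $\vartheta_n\ge\vartheta$, (3.5) and the arithmetic–geometric mean inequality give

$$\lambda_{n+1}\le(1-\mu)\Big(1+\vartheta-\frac\vartheta{\lambda_n}\Big)\le\lambda_n-\delta.$$

This cannot hold for more than $1/\delta$ consecutive indices, contradicting $\vartheta<\vartheta^*$. ∎

### 3.1 Inertial Krasnosel'skiĭ–Mann algorithm with restarts

**Algorithm 3.6** Choose $x_0,x_1\in\mathcal H$, a cap $\vartheta\in(0,1]$ and a set $\mathcal N\subset\mathbb N$. Generate the orbit with $\vartheta_n=0$ for $n\in\mathcal N$, and otherwise with

$$\vartheta_n=\begin{cases}\min\{\vartheta,\ n^{-2}\|v_n\|^{-2}\},&\vartheta<1,\\ \min\{1,\ n^{-2}\|v_n\|^{-1}\},&\vartheta=1,\end{cases}$$

where $1/0=\infty$.

For $\vartheta<1$ and $\mathcal N=\emptyset$, this is the rule used in the experiment of [9].

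**Theorem 3.7** *Let $S$ be admissible. Let $\mathcal N$ be infinite with arbitrarily long gaps, for example $\mathcal N=\{1,2,4,8,\dots\}$. If $\vartheta=1$, or if $\chi(\vartheta)<\mu_S$, then every sequence generated by Algorithm 3.6 is eventually constant and equal to a point of $\Gamma$.*

*Proof* By Lemma 3.3, $x_n\to\bar x\in\Gamma$. Suppose the orbit does not terminate. The restarts exclude alternative (II) of Lemma 3.5. Hence (I) holds and $v_n\to0$ geometrically.

Consequently $\vartheta_n=\vartheta$ for all large $n\notin\mathcal N$, so $\vartheta^*=\vartheta$. Then $0<\mu(\bar x)\le\chi(\vartheta)$, which contradicts either hypothesis. Thus the orbit terminates, and it is constant from the next restart on. ∎

For $\mu_S\le1$, the condition on the cap reads

$$\vartheta>\frac{1-\sqrt{\mu_S}}{1+\sqrt{\mu_S}}.$$

This is the critical damping value familiar from Nesterov's method [22]. Example 5.1 shows that the theorem fails at equality.

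**Theorem 3.8** *For a sequence $\{\vartheta_n\}\subset[0,1]$, the following are equivalent. Orbits may have any starting index.*

- (a) *Every strongly convergent orbit of every admissible operator terminates.*
- (b) *For every closed convex cone $\Gamma$ with nonempty interior in $\mathbb R$ or $\mathbb R^2$ and every $\gamma\in(0,2)$, each convergent orbit of $I+\gamma(P_\Gamma-I)$ has some $x_n$ or $z_n$ in $\Gamma$.*
- (c) *$\vartheta_n=0$ for infinitely many $n$, and $\vartheta^*=1$.*

*Proof* Condition (c) excludes both alternatives of Lemma 3.5, so it implies (a). The operators in (b) have the form (3.1) with $p=s=1$, $U_1=A_1=I$ and $T_1=P_\Gamma$. They are admissible, so (a) implies (b). Examples 5.1(b) and 5.2 show that (b) fails if either part of (c) fails. ∎

### 3.2 Termination without restarts

**Theorem 3.9** *Let $S$ be admissible on $\mathbb R^N$, and let $I-S$ be $L$-Lipschitz with $L<1$. Let $\vartheta\in(0,1)$ satisfy*

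$$\chi(\vartheta)<\mu_S,\qquad\vartheta<(1-L)^N. \tag{3.6}$$

*Then, for Lebesgue almost every $(x_0,x_1)$, Algorithm 3.6 with $\mathcal N=\emptyset$ converges to an interior point of $\Gamma$. In particular, it terminates.*

The proof compares phase volumes, as in the classical argument that capture in celestial mechanics has probability zero.

*Proof* Every orbit converges by Lemma 3.3. Alternative (I) of Lemma 3.5 would give $\vartheta_n=\vartheta$ eventually and then $\mu(\bar x)\le\chi(\vartheta)$, which is excluded. So each orbit either terminates or satisfies (II). In both cases $\|v_n\|=O(\vartheta^n)$. Hence $\|x_n-\bar x\|=O(\vartheta^n)$, and $\vartheta_n=\vartheta$ for all $n$ from some index $m$ on.

For $n\ge m$, the pair $(x_n,v_n)$ evolves by

$$\Phi(x,v)=\big(S(x+\vartheta v),\ S(x+\vartheta v)-x\big).$$

This map is the composition of $(x,v)\mapsto(x,x+\vartheta v)$, then $(x,z)\mapsto(x,Sz)$, then $(x,y)\mapsto(y,y-x)$. The map $S$ is a bijection with $(1-L)^{-1}$-Lipschitz inverse. By Fubini's theorem, every Borel set $E$ therefore satisfies

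$$|\Phi^{-1}(E)|\le\vartheta^{-N}(1-L)^{-N}|E|.$$

For $k\in\mathbb N$ let

$$E_{k,n}=\big\{(x,v):\ \|v\|\le k\vartheta^n,\ \operatorname{dist}(x,\partial\Gamma\cap B(0,k))\le k\vartheta^n\big\},\qquad Z_k=\bigcap_{n\ge0}\Phi^{-n}(E_{k,n}).$$

The $\varepsilon$-neighborhood of a bounded part of a convex boundary has volume $O(\varepsilon)$. Hence $|E_{k,n}|=O(\vartheta^{(N+1)n})$, and

$$|Z_k|=O\big((\vartheta(1-L)^{-N})^n\big)\to0.$$

So each $Z_k$ is null. If $\bar x\in\partial\Gamma$, then $(x_m,v_m)\in Z_k$ for some $m$ and $k$.

It remains to check that every step of the algorithm pulls null sets back to null sets. Step $n$ has the same factorization as $\Phi$, with $\vartheta v$ replaced by $\min\{\vartheta,n^{-2}\|v\|^{-2}\}v$. This map is an invertible linear map on a ball and an inversion outside it, so it has the required property. A countable union over $m$ and $k$ finishes the proof. ∎

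*Remark* 3.10 In Lemma 3.1, let $\mathcal H=\mathbb R^N$, let all $U_i,T_i$ be metric projections, and let $\Gamma$ be bounded. Then $S_1$ is nonexpansive, so $I-S_s$ is $2s$-Lipschitz. Conditions (3.6) hold for $S_s$ whenever

$$1-\vartheta<\frac{\mu_{S_1}}{4N},\qquad s=\frac{1-\vartheta}{4N}.$$

On the other hand, quasi-nonexpansiveness of $S_1$ alone gives $\operatorname{dist}(S_sx,\Gamma)\ge(1-2s)\operatorname{dist}(x,\Gamma)$. Without inertia, the same operator never reaches $\Gamma$ from outside.

### 3.3 Bounds on the number of iterations

Let $c\in\Gamma$, $0<r\le R$, $\|x_1-c\|\le R$ and $\rho=r/(2R)$. Suppose that $\kappa\in(0,1]$ and a function $g$ satisfy, on $B(c,2R)$,

$$\|Sx-x\|\le g(x),\qquad\kappa\operatorname{dist}(x,\Gamma)\le g(x),\qquad\langle Sx-x,c-x\rangle\ge rg(x). \tag{3.7}$$

Take $(\epsilon,J)$ from Lemma 2.5(a). If the range of $I-S$ lies in a subspace of dimension at most $N$, we may instead take it from Lemma 2.5(b). Put

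$$\mu=\epsilon\kappa\rho,\qquad k=\lceil\mu^{-1/2}\rceil,\qquad K=2k.$$

We alternate *braking phases* and *coasting phases*, beginning with a braking phase. Each phase starts with a restart. A coasting phase has parameters $0,1,\dots,1$, with $K$ ones. We require constants $\tau>0$ and $G\ge1$ such that, for all $y\in\Gamma$:

- (B) A braking phase from $x\in B(c,2R)$ keeps all its points $x_n,z_n$ within $3\|x-y\|$ of $y$. Its endpoint $x'$ satisfies $\|x'-y\|\le\|x-y\|$ and $\operatorname{dist}(x',\Gamma)\le\tau\operatorname{dist}(x,\Gamma)$.
- (C) A coasting phase from $x$ keeps all its points, including its endpoint, within $G\|x-y\|$ of $y$.

**Proposition 3.11** *If $8G^2\tau<\rho\mu$, then the orbit is constant and lies in $\Gamma$ from the end of the $(J+1)$st braking phase on.*

*Proof* Let the coasting phases start at the indices $m_0<m_1<\cdots$. Put $y_j=x_{m_j}$ and $h_j=\operatorname{dist}(y_j,\Gamma)$. Then $\|y_0-c\|\le R$ and $h_0\le\tau R$.

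Apply (B) and (C) with $y=P_\Gamma y_j$. As long as the orbit stays in $B(c,2R)$, all its points between indices $m_j$ and $m_{j+1}$ are within $4Gh_j$ of $y_j$, and $h_{j+1}\le G\tau h_j\le h_j/2$. Since $8Gh_0\le\rho R=r/2$, induction shows that the orbit does stay in that ball after $m_0$. Moreover,

$$\|z_n-y_j\|\le8Gh_j,\qquad n\ge m_j. \tag{3.8}$$

It suffices to prove $h_J=0$, because $m_J$ is a restart. Suppose $h_J>0$. Then $h_j>0$ for all $j\le J$.

For $n\ge m_0$ with $z_n\notin\Gamma$, put $a_n=d_n/g(z_n)$. Let $D_j$ be the closed convex hull of the $a_n$ with $n\ge m_j$. By (3.7) and (3.8), $\|a_n\|\le1$ and $\langle a_n,c-y_0\rangle\ge r/2$. So all elements of $D_0$ have norm in $[\rho,1]$.

Take $j$ and $b$ from Lemma 2.5, and put $e=b/\|b\|$ and $m=m_j$. Then

$$f_n:=\langle d_n,e\rangle\ge\mu\operatorname{dist}(z_n,\Gamma),\qquad n\ge m. \tag{3.9}$$

Let $\ell=8Gh_{j+1}$, so that $\ell<\rho\mu h_j$. By (2.1) and (3.8), $\langle b,y-y_{j+1}\rangle\ge-\ell$ for all $y\in\Gamma$. Therefore, for all $x$,

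$$\operatorname{dist}(x,\Gamma)\ge u(x):=\langle y_{j+1}-x,e\rangle-\ell/\rho.$$

Write $u_n=u(x_n)$ and $q_n=u_{n-1}-u_n$. Since $m$ is a restart, (3.4) and (3.9) give $q_n\ge0$ for $n>m$. Hence

$$u_{m+K+1}\ge u_{m_{j+1}}=-\ell/\rho>-\mu h_j. \tag{3.10}$$

During the coasting phase, $q_{m+i}=f_m+\dots+f_{m+i-1}$ for $1\le i\le K+1$. Here $f_m\ge\mu h_j$, and $f_n\ge\mu u(z_n)\ge\mu u_{n+1}$. It follows that $q_{m+k}\ge k\mu\max\{u_{m+k},0\}$. Since $k^2\mu\ge1$,

$$u_{m+2k}\le u_{m+k}-kq_{m+k}\le0.$$

Thus $u_{m+K+1}\le-q_{m+K+1}\le-\mu h_j$, contradicting (3.10). ∎

**Theorem 3.12** *Let $S$ be $\alpha$-strongly quasi-nonexpansive, let $B(c,r)\subset\Gamma$, and let $R\ge r$. Assume $\|Sx-x\|\ge\kappa\operatorname{dist}(x,\Gamma)$ on $B(c,2R)$, where $\alpha,\kappa\in(0,1]$. There is a periodic sequence $\vartheta_n\in\{0,1\}$, depending only on $\alpha$, $\kappa$ and $R/r$, such that every orbit with $\|x_1-c\|\le R$ is constant and lies in $\Gamma$ after*

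$$O\Big(\frac1\alpha\Big(\frac R{\kappa r}\Big)^{5/2}\Big)$$

*steps. The implied constant is absolute.*

*Proof* By (2.1), conditions (3.7) hold with $g(x)=\|Sx-x\|$. Use Lemma 2.5(a), so that $\mu=\kappa\rho/2$.

An inertial step multiplies $\max\{\|x_n-y\|,\|x_{n-1}-y\|\}$ by at most $3$, and the same bound applies to $\|z_n-y\|$. Thus (C) holds with $G=3^K$.

Let a braking phase consist of $M=\lceil8K/(\alpha\kappa^2)\rceil$ steps without inertia. Such steps preserve $B(c,2R)$ and multiply $\operatorname{dist}(\cdot,\Gamma)^2$ by at most $1-\alpha\kappa^2$. Thus (B) holds with $\tau=\exp(-8k)$.

Finally, $\rho\mu\ge2\mu^2\ge2k^{-4}>8\cdot81^k\exp(-8k)$. Proposition 3.11 applies and gives at most $(J+1)(M+K+1)$ steps, which has the stated order. ∎

## 4 Applications

When all $U_i,T_i$ are metric projections, stacking the constraints and rescaling turns the GSCFPP into the problem

$$\text{find }x\text{ with }Ax\in Q, \tag{4.1}$$

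where $Q$ is closed and convex and $\|A\|\le1$. Slater's condition becomes $Ac\in\operatorname{int}Q$. We use the Landweber operator

$$S_s=I-sA^*(I-P_Q)A=I-\nabla\phi,\qquad\phi(x)=\frac s2\operatorname{dist}(Ax,Q)^2,\qquad 0<s\le1,$$

which is a case of (3.1). Smoothness and convexity give $\phi(x_{n+1})\le\phi(z_n)-\frac12\|d_n\|^2$ and $\phi(z_n)\le\phi(x_n)-\vartheta_n\langle d_n,v_n\rangle$. By (3.4),

$$\phi(x_{n+1})+\tfrac12\|v_{n+1}\|^2\le\phi(x_n)+\tfrac12\vartheta_n^2\|v_n\|^2. \tag{4.2}$$

**Theorem 4.1** *Assume $B(Ac,r)\subset Q$, $\|x_1-c\|\le R$ and $\Lambda:=R/r\ge1$. There are periodic parameters $\vartheta_n\in[0,1]$, depending only on $\Lambda$, for which the orbit of $S_1$ reaches an exact solution of (4.1) in $O(\Lambda^3\log(2\Lambda))$ steps.*

*If $\operatorname{rank}A\le N$, there are periodic parameters depending only on $\Lambda$ and $N$ for which*

$$O\big(N\Lambda(\sqrt N+\log\Lambda)\big)$$

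*steps suffice. Both implied constants are absolute.*

*Proof* Put $g(x)=\operatorname{dist}(Ax,Q)$. Then (3.7) holds with $\kappa=\rho$. The first inequality follows from $\|A\|\le1$, the second from Lemma 2.3, and the third from (2.1) applied to $P_Q$. Hence $\mu=\epsilon\rho^2$ and $K=O(\epsilon^{-1/2}\rho^{-1})$.

In a coasting phase from $x$, (4.2) bounds the length of every step by $g(x)\le\|x-y\|$. So (C) holds with $G=K+2$.

Let a braking phase consist of $l$ FISTA runs, each of length $\lceil4/\rho\rceil$. By (2.3), the iterates of each run stay in $B(c,2R)$, and the run at least halves the distance to $\Gamma$. Thus (B) holds with $\tau=2^{-l}$.

The hypothesis of Proposition 3.11 is met with $l=O(\log(1/(\epsilon\rho)))$. The total number of steps is

$$O\Big(J\rho^{-1}\big(\epsilon^{-1/2}+\log(1/(\epsilon\rho))\big)\Big).$$

The range of $I-S_1$ lies in that of $A^*$, so the two choices in Lemma 2.5 give the two bounds. ∎

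For polyhedra, constant parameters suffice, with neither safeguard nor restart.

**Theorem 4.2** *Let $Q$ be a finite intersection of closed half-spaces, and let $Ac\in\operatorname{int}Q$. Then $\mu_{S_1}>0$. If $\vartheta_n\equiv\vartheta\in(0,1)$ and*

$$\frac{\chi(\vartheta)}{\mu_{S_1}}<s\le\frac{1-\vartheta}2,$$

*then every orbit of $S_s$ terminates. This range of $s$ is nonempty for all $\vartheta$ sufficiently close to $1$.*

*Proof* Shrinking a ball toward $\bar x$ shows that $\rho(\bar x)$ is a local quantity, as is $\kappa(\bar x)$. Both are therefore determined by the constraints active at $A\bar x$. There are finitely many active sets, so $\mu_{S_1}>0$. The last assertion follows from $\chi(\vartheta)\le(1-\vartheta)^2$.

By (4.2), $\sum\|v_n\|^2<\infty$, so $x_n\to\bar x$ by Lemma 3.3. Suppose the orbit does not terminate. The lower bound on $s$ forces alternative (II) of Lemma 3.5. Thus $d_n=o(\vartheta^n)$, and $\vartheta^{-n}v_n$ tends to some $w$. Consequently,

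$$\operatorname{dist}(z_n,\Gamma)=o(\vartheta^n),\qquad z_n=\bar x-\frac{\vartheta^{n+2}}{1-\vartheta}w+o(\vartheta^n). \tag{4.3}$$

Write $Q=\{y:\langle b_l,y\rangle\ge\eta_l\text{ for all }l\}$. Then $d_n=\sum_l\lambda_{nl}A^*b_l$, where $\lambda_{nl}\ne0$ only if constraint $l$ is active at $P_QAz_n$. If $\lambda_{nl}\ne0$ for infinitely many $n$, then $\langle b_l,Az_n\rangle-\eta_l=o(\vartheta^n)$ along those indices. By (4.3), this gives first $\langle b_l,A\bar x\rangle=\eta_l$ and then $\langle A^*b_l,w\rangle=0$. Hence $\langle d_n,w\rangle=0$ for all large $n$.

Put $\hat v_n=v_n-\vartheta^nw$ and $E_n=\phi(z_n)+\frac\vartheta2\|\hat v_n\|^2$. Then $E_n=o(\vartheta^{2n})$. Since $z_{n+1}-z_n=d_n+\vartheta v_{n+1}$, convexity gives, for large $n$,

$$\phi(z_{n+1})\ge\phi(z_n)-\|d_n\|^2-\vartheta\langle d_n,\hat v_{n+1}\rangle.$$

Now use $\hat v_{n+1}-d_n=\vartheta\hat v_n$, $\|d_n\|^2\le2s\phi(z_n)$ and $(2+\vartheta)s\le1-\vartheta^2$. We obtain

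$$E_{n+1}\ge\phi(z_n)-\Big(1+\frac\vartheta2\Big)\|d_n\|^2+\frac{\vartheta^3}2\|\hat v_n\|^2\ge\vartheta^2E_n.$$

The nonnegative sequence $\vartheta^{-2n}E_n$ is eventually nondecreasing and tends to $0$. It therefore vanishes for large $n$. So $z_n\in\Gamma$ for large $n$, a contradiction. ∎

Finally, we allow a constraint set that may have empty interior.

**Theorem 4.3** *Let $C\subset\mathcal H$ be closed and convex, with nonempty interior relative to its closed affine hull. Assume $A(C)\cap\operatorname{int}Q\ne\emptyset$. Starting in $C$, perform consecutive FISTA runs of $S=P_C(I-A^*(I-P_Q)A)$, with lengths tending to infinity. Then the iterates are eventually equal to a point of $\Gamma=C\cap A^{-1}(Q)$.*

*Proof* Let $\mathcal M$ be the closed affine hull of $C$. Some relative interior point $c$ of $C$ satisfies $Ac\in\operatorname{int}Q$. The orbit lies in $\mathcal M$, and (3.3) holds there. So the proof of Lemma 3.1 shows that $S|_{\mathcal M}$ is admissible.

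Let $h_j$ be the distance to $\Gamma$ at the start of run $j$. By (2.3), the orbit is bounded. By (2.3) and (3.3), $h_{j+1}\le h_j/2$ for large $j$. The iterates of run $j$ stay within $2h_j$ of its starting point, so the orbit converges strongly. Its parameters satisfy condition (c) of Theorem 3.8. Hence it terminates and is constant from the next restart on. ∎

For example, let $C$ be an affine space of symmetric matrices, $A=I$, and $Q$ the positive semidefinite cone. In exact arithmetic, these restarted accelerated alternating projections solve every strictly feasible linear matrix inequality in finitely many steps.

## 5 Examples

*Example* 5.1 (Too little inertia) On $\mathbb R$, let $\Gamma=(-\infty,0]$ and $S=I+\mu(P_\Gamma-I)$ with $0<\mu<1$. Then $\mu_S=\mu$. Start from $x_0=x_1=1$, so that the orbit is nonincreasing.

(a) Suppose $\vartheta_n\le\vartheta<1$ and $\mu\le\chi(\vartheta)$. The equation $\lambda^2=(1-\mu)((1+\vartheta)\lambda-\vartheta)$ then has a root $\lambda\in(0,1)$. If $x_n\ge\lambda x_{n-1}>0$, then

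$$z_n\ge(1+\vartheta-\vartheta/\lambda)x_n=\frac{\lambda x_n}{1-\mu}.$$

Hence $x_{n+1}\ge\lambda x_n>0$, and the orbit never meets $\Gamma$.

(b) Suppose only that $\vartheta^*<1$. There are $\vartheta<1$ and $K$ such that any $K$ consecutive parameters include one below $\vartheta$. Choose $\lambda\in(0,1)$ with $\lambda^K>\vartheta$, and put

$$\Sigma=\sum_{l\ge0}\lambda^{-l}\vartheta^{\lfloor l/K\rfloor}<\infty,\qquad\mu=\frac{1-\lambda}\Sigma.$$

If $x_k\ge\lambda x_{k-1}>0$ for all $k\le n$, then

$$x_n-x_{n+1}=\mu\sum_{k=1}^n[z_k]_+\prod_{j=k+1}^n\vartheta_j\le\mu\Sigma x_n=(1-\lambda)x_n.$$

By induction, $z_n\ge x_{n+1}>0$ for all $n$. The orbit converges and never meets $\Gamma$.

*Example* 5.2 (Finitely many restarts) Suppose $\vartheta_n>0$ for $n\ge n_0$. In $\mathbb R^2$, let $\Gamma=\{(\xi,\eta):\eta\ge\xi\ge0\}$ and $S=I+\frac32(P_\Gamma-I)$. There are numbers $\lambda_n\in[\vartheta_n/3,1/2]$ satisfying

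$$\lambda_n=\frac{\vartheta_n}{1+\vartheta_n+2\lambda_{n+1}},\qquad n\ge n_0.$$

To obtain them, solve backward from $\lambda_m=0$ and pass to a diagonal limit as $m\to\infty$.

Put $\xi_{n_0-1}=1$, $\xi_n=\lambda_n\xi_{n-1}$ and $x_n=(\xi_n,0)$. Then $z_n=(-2\xi_{n+1},0)$ and $P_\Gamma z_n=0$, so $Sz_n=x_{n+1}$. This orbit converges to $0$, and no $x_n$ or $z_n$ lies in $\Gamma$.

*Example* 5.3 (An open set of nonterminating orbits) Let $\Gamma$ be the unit disc and $S=\frac15I+\frac45P_\Gamma$, and let $\vartheta_n\equiv\frac45$. The relaxation and inertia are those of the experiment in [9]. Introduce the variables

$$t=\det(x_{n-1},x_n)^2,\qquad\xi=\frac{\|x_n\|-1}t,\qquad\eta=\frac{\|x_{n-1}\|-1}t.$$

For vectors at an acute angle, $\langle x_n,x_{n-1}\rangle=\sqrt{(1+t\xi)^2(1+t\eta)^2-t}$. It follows that

$$\|z_n\|-1=t\big(\tfrac95\xi-\tfrac45\eta+\tfrac{18}{25}\big)+O(t^2).$$

While $\|z_n\|>1$, we have

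$$\|x_{n+1}\|-1=\tfrac15(\|z_n\|-1),\qquad \det(x_n,x_{n+1})=\tfrac45\frac{\|x_{n+1}\|}{\|z_n\|}\det(x_{n-1},x_n).$$

One step is therefore given by a map that is analytic near $t=0$:

$$\xi'=\tfrac9{16}\xi-\tfrac14\eta+\tfrac9{40}+O(t),\qquad\eta'=\tfrac{25}{16}\xi+O(t),\qquad t'=\tfrac{16}{25}t+O(t^2).$$

It has a fixed point with $t=0$ and $\xi=72/265$. The eigenvalues there have moduli $5/8$, $5/8$ and $16/25$, so the fixed point is attracting. In a small invariant neighborhood, $\xi$ stays positive and the angle stays acute.

Hence a nonempty open set of starting pairs never reaches $\Gamma$. Since $\|v_n\|^2=t+O(t^2)$ decays geometrically, the safeguard of Algorithm 3.6 is never active when the initial $t$ is small. Here $\chi(\vartheta)=1/81<4/5=\mu_S$. Thus the second condition in (3.6) cannot be omitted.

## 6 Conclusion

For boundedly linearly regular split common fixed point problems with a Slater point, inertia with restarts yields an exact solution in finitely many steps. A convergent orbit can avoid termination in only two ways. Sustained inertia excludes the first, restarts exclude the second, and both are necessary for a guarantee that covers all convergent orbits. We do not know whether the exponents in Theorems 3.12 and 4.1 are optimal, or whether the dimension can be removed from (3.6).
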